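# Sharp Limits on Aggregation-Proof Demographic Secrecy for Random Tasks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maio and Chaintreau showed that a demographically secret representation is cheap for one data consumer and expensive when shared by many. They also observed that separate secret representations can leak once aggregated. We determine the cost of giving each of $n$ consumers its own representation so that any $t$ of them together reveal exactly nothing about group membership. We use their random functions model, with unbiased labels and $N$ individuals in two equal groups. Suppose $\log N\ll n\le N^{o(1)}$, and put $k=\log N/\log(n/\log N)$. For deterministic representations, the optimal error rate tends to $0$ when $t\le(1-\varepsilon)k$. When $t\ge(1+\varepsilon)k$ it tends to $1/4$, the cost of secrecy against all consumers at once. For randomized representations, it is $\min\{\frac14,\frac12(1-k/t)_+\}+o(1)$. Randomization therefore leaves the threshold in place, but doubles the coalition size at which the full cost is paid.

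**Keywords:** fair representations, cost of demographic secrecy, aggregation, bounded indistinguishability, trades

## 1 INTRODUCTION

A publisher that sells data to many firms may want to guarantee that none of them can discriminate. Maio and Chaintreau [13] study the standard remedy, a *demographically secret* representation, which is independent of group membership. For one firm, secrecy costs no more than fairness (their Theorem 4.5). For $n$ firms with random tasks, a shared secret representation costs exponentially more in $n$ (their Theorems 5.2 and 5.3).

These results suggest an obvious improvement: give each firm its own secret representation. The obstacle, pointed out in Section 6.3 of [13], is that firms can aggregate what they receive. Two representations that are secret separately may together identify everybody.

We ask how far the improvement can be pushed. The publisher must ensure that any $t$ representations remain secret when joined. At $t=1$ it pays the cost of fairness, and at $t=n$ it pays the full cost of demographic secrecy. We study the values in between, for exact secrecy, two equal groups and independent unbiased labels. The first two results below assume $\log N\ll n\le N^{o(1)}$ and use $k=\log N/\log(n/\log N)$.

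- **Deterministic representations are all or nothing.** Coalitions of size $(1-\varepsilon)k$ can be resisted at a vanishing error rate. Against coalitions of size $(1+\varepsilon)k$, tailoring the representations is asymptotically useless. No scheme beats pairing individuals across groups arbitrarily, which errs on a quarter of all decisions. (Section 4)
- **Randomization replaces the jump by an explicit curve.** The optimal error rate is asymptotically $\frac12(1-k/t)$ for $k\le t\le 2k$, and $\frac14$ afterwards. (Section 5)
- **With few firms, the cost interpolates between the estimates of [13].** If $n\to\infty$ and $n\le\frac13\log_2N$, the optimal number of errors is $\big(N\sum_{j\le t}\binom nj\big)^{1/2}$, up to factors polynomial in $n$. (Section 4)

For example, with $n=(\log N)^2$ firms, a coalition of slightly more than $\log N/\log\log N$ already forces the full cost on a deterministic publisher.

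## 2 RELATED WORK

Fair representations were introduced by Zemel et al. [20] and extended to multiple third parties by Madras et al. [12]. Agarwal and Deshpande [2] study the benefit of randomizing them for a single task. Taylor, Vippathalla and Coon [18] limit the joint leakage of sequential releases when all recipients may collude. To our knowledge, in the model of [13] only the endpoints $t=1$ and $t=n$ have been analyzed.

Our secrecy condition is the *bounded indistinguishability* of Bogdanov et al. [4]. Alon, Goldreich and Mansour [3] and O'Donnell and Zhao [15] bound the total variation distance from approximate to exact bounded independence. We reuse their mixing argument and the duality used in [15]. Williamson [19] treats the corresponding question for symmetric indistinguishable pairs, and Derksen et al. [5] study the effect of noise. Our quantity is a Hamming transport distance, which large total variation distance does not bound below by a constant.

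Deterministic solutions are *trades* in the sense of design theory [7]. Our rounding lemma follows the inductive pattern used for signed designs by Graver and Jurkat [9]. Kuperberg, Lovett and Peled [10] construct unsigned designs whose size is optimal up to a polynomial. Locating our threshold requires the exponent $1+o(1)$.

The scale $\sum_{j\le t}\binom nj\approx N$ is familiar from the linear independence of low-degree evaluations at random points [1]. Here, however, the publisher can move every point a constant distance after seeing all of them. Our test polynomials resemble the energies of higher-order associative memories [14]. The randomized curve comes from the theory of incomplete polynomials [8, 11, 16]. Signed mixtures of noise operators are a known device on the cube; see [6].

## 3 RELEASES AND COALITIONS

**Individuals and Tasks.** The set $V$ of $N$ individuals consists of two groups $V_0,V_1$ of equal size. Put $\sigma_v=1$ on $V_0$ and $\sigma_v=-1$ on $V_1$. Individual $v$ has a label vector $x_v\in\mathbb H=\{\pm1\}^n$, and consumer $i$ wants to predict $x_{v,i}$. For nonempty $A\subseteq[n]$ write
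$$\langle x,y\rangle_A=\frac1{|A|}\sum_{i\in A}x_iy_i,\qquad \langle x,y\rangle=\langle x,y\rangle_{[n]},\qquad d(x,y)=\frac{1-\langle x,y\rangle}2 .$$

*Definition 3.1.* (Release) A *release* assigns to each $v$ a finitely valued random vector $(Z_1(v),\dots,Z_n(v))$. Consumer $i$ receives $Z_i$. The release is *deterministic* if no randomness is used, so that each $Z_i$ is a partition of $V$, as in [13].

*Definition 3.2.* ($t$-Secrecy) A release is *$t$-secret* if, for every set $T$ of at most $t$ consumers, $(Z_i(v))_{i\in T}$ has the same law for uniform $v\in V_0$ as for uniform $v\in V_1$.

*Definition 3.3.* (Loss) The *loss* of a release is the expected fraction of the $Nn$ decisions that are wrong when each consumer uses its best classifier of $Z_i$. Let $L_t$ be the least loss of a deterministic $t$-secret release, and $\widetilde L_t$ the least loss of any $t$-secret release.

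Both quantities are nondecreasing in $t$, and $\widetilde L_t\le L_t$. In the terms of [13], $NnL_1$ is the cost of fairness and $Nn(L_n-L_1)$ is the cost of demographic secrecy.

*Example 3.4.* In the four-person instance of [13, Theorem 4.7], each consumer can be given its own labels, so $L_1=0$. The two labels together reveal the group, and $L_2=1/4$.

**Polynomial Tests.** Replacing $Z_i$ by the decision made from it preserves secrecy and loss. So we may assume that a release consists of recommendations $Y_v\in\mathbb H$, with loss $\frac1N\sum_v\mathbb E\,d(x_v,Y_v)$.

Let $\mathcal P_t$ be the span of the characters $\chi_S(y)=\prod_{i\in S}y_i$ with $|S|\le t$. Its dimension is $M_t=\sum_{j\le t}\binom nj$. The release is $t$-secret exactly when
$$\sum_v\sigma_v\,\mathbb E f(Y_v)=0\qquad\text{for all }f\in\mathcal P_t. \tag{1}$$

For signed measures on $\mathbb H$, write $\mu\equiv_t\nu$ if they agree on $\mathcal P_t$. Let $\|\nu\|_{\rm tv}=\sum_y|\nu(y)|$. Linear programming duality gives
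$$\|\mu\|_{(t)}:=\max\{\mu(f):f\in\mathcal P_t,\ \|f\|_\infty\le1\}=\min\{\|\nu\|_{\rm tv}:\nu\equiv_t\mu\}. \tag{2}$$
A basic optimal solution $\nu$ has at most $M_t$ support points.

**Random Tasks.** Unless stated otherwise, the $x_v$ are independent and uniform. This is the random functions model of [13] with $p=1/2$. The publisher sees all labels before choosing a release. "With high probability" (w.h.p.) means with probability tending to $1$ over the labels.

*Definition 3.5.* (Intermediate Regime) A sequence of instances is in the *intermediate regime* if $\log N=o(n)$ and $\log n=o(\log N)$. We then put $k=\log N/\log(n/\log N)$, with natural logarithms.

In this regime $k\to\infty$, $k=o(\log N)$ and $k\log(n/k)\sim\log N$. Hence, whenever $m/k\to\alpha\in(0,\infty)$,
$$(n/m)^m=N^{\alpha+o(1)},\qquad M_m=N^{\alpha+o(1)},\qquad n\,e^{O(m)}=N^{o(1)}. \tag{3}$$
By Hoeffding's inequality, w.h.p.
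$$|\langle x_u,x_v\rangle|\le\gamma:=\sqrt{6\log N/n}=o(1)\qquad\text{for all }u\ne v. \tag{4}$$
Match $V_0$ to $V_1$ arbitrarily, and recommend to both members of each pair the labels of its member in $V_0$. This release is $n$-secret, so by (4), w.h.p.
$$\widetilde L_t\le L_t\le\tfrac14+o(1)\qquad\text{for all }t. \tag{5}$$

Finally, if $s$ is the mean of $a$ independent uniform signs, then
$$\mathbb E\big[s^{2m}e^{as^2/4}\big]\le2(3m/a)^m. \tag{6}$$
The Supplementary Material proves (6) and states the Sauer–Shelah lemma.

## 4 THE COST OF RESISTING AGGREGATION

Our first main result concerns partitions, the representations allowed in [13].

**Theorem 4.1.** *In the intermediate regime, suppose $t/k\to\tau\in[0,\infty]$. Then, in probability,*
$$L_t\to0\ \text{ if }\tau<1,\qquad L_t\to\tfrac14\ \text{ if }\tau>1.$$

With fewer consumers the loss always vanishes, and we count errors instead.

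**Theorem 4.2.** *Let $n\to\infty$, $n\le\frac13\log_2N$ and $1\le t\le n$. Then w.h.p.*
$$\frac{\sqrt{NM_t}}{16\sqrt n}\le Nn\widetilde L_t\le NnL_t\le4n^2\sqrt{NM_t}.$$

Up to polynomial factors in $n$, the cases $t=1$ and $t=n$ match the orders $n\sqrt N$ and $2^{n/2}\sqrt N$ of [13]. Their exponential gap returns as soon as a constant fraction of the consumers may collude. We defer the proof of Theorem 4.2 to the Supplementary Material.

### 4.1 Small Coalitions

The publisher will leave most labels untouched and use a few individuals to cancel every low-degree imbalance. This requires an integer version of (2).

**Lemma 4.3.** *For every integer-valued measure $\mu$ on $\mathbb H$ there is an integer-valued $\nu\equiv_t\mu$ with*
$$\|\nu\|_{\rm tv}\le\|\mu\|_{(t)}+3n(2^t-1)M_t.$$

*Proof.* We induct on $t$, for all $n$ simultaneously. If $t=0$ or $n=0$, put the mass $\mu(1)$ on one point.

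Otherwise, take a minimizer in (2) with at most $M_t$ support points and round each mass toward zero. This gives an integer measure $\nu_0$ with $\|\nu_0\|_{\rm tv}\le\|\mu\|_{(t)}$. The integer measure $\mu'=\mu-\nu_0$ satisfies $\|\mu'\|_{(t)}\le M_t$.

For $i\in[n]$, restrict $\mu'$ to $\{y_i=1\}$ and project onto the coordinates after $i$. Call the result $\mu_i$. Multiplying a test by $\mathbf 1[y_i=1]$ raises its degree by at most one, so $\|\mu_i\|_{(t-1)}\le M_t$. By induction there is an integer $\nu_i\equiv_{t-1}\mu_i$ with
$$\|\nu_i\|_{\rm tv}\le M_t+3n(2^{t-1}-1)M^{(i)},\qquad M^{(i)}=\sum_{j\le t-1}\binom{n-i}j .$$
Classifying sets by their least element gives $\sum_iM^{(i)}=M_t-1$.

Lift $\nu_i$ to $\mathbb H$ by setting $\nu_i'=\delta_{-1}^{\otimes(i-1)}\otimes(\delta_1-\delta_{-1})\otimes\nu_i$. The functions $e_S=\mathbf 1[y_j=1\text{ for all }j\in S]$ with $|S|\le t$ span $\mathcal P_t$. We have $\nu_i'(e_S)=\mu'(e_S)$ if $\min S=i$, and $\nu_i'(e_S)=0$ otherwise. Therefore
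$$\nu=\nu_0+\mu'(1)\,\delta_{(-1,\dots,-1)}+\sum_i\nu_i'$$
satisfies $\nu\equiv_t\mu$. Its norm exceeds $\|\mu\|_{(t)}$ by at most
$$(2n+1)M_t+3n(2^t-2)M_t\le3n(2^t-1)M_t.\qquad\square$$

**Lemma 4.4.** *For all $N$, $n$ and $t$, with probability at least $1-1/n$,*
$$NL_t\le R:=n\sqrt{NM_t}+3n2^tM_t.$$

*Proof.* Assume $R<N$, since otherwise there is nothing to prove. Before seeing the labels, reserve $\lfloor R/2\rfloor$ individuals in each group. Let $\mu=\sum\sigma_v\delta_{x_v}$, summed over the unreserved individuals.

We have $\mu(1)=0$ and $\mathbb E\,\mu(\chi_S)^2\le N$ for $S\neq\emptyset$. Parseval and Cauchy–Schwarz give $\|\mu\|_{(t)}^2\le\sum_{|S|\le t}\mu(\chi_S)^2$. By Markov's inequality, $\|\mu\|_{(t)}\le n\sqrt{NM_t}$ with probability at least $1-1/n$.

Lemma 4.3 then gives an integer $\nu\equiv_t\mu$ whose positive and negative parts have equal mass, at most $\lfloor R/2\rfloor$. Assign the points of $\nu_-$, with multiplicity, to reserved members of $V_0$, and those of $\nu_+$ to reserved members of $V_1$. Send all remaining reserved individuals to one common point. Set $Y_v=x_v$ for everybody else. Then (1) holds, and only reserved individuals incur any loss. $\square$

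### 4.2 Large Coalitions

A publisher can always satisfy (1) by giving identical recommendations to members of opposite groups. We show that above the threshold it has essentially no other useful option.

*Definition 4.5.* (Isolation) An individual $v$ is *$\varepsilon$-isolated* in a deterministic release $Y$ if $d(Y_u,Y_v)\ge\varepsilon$ for all $u\ne v$. For $I\subseteq V$, let $\mathcal T(I)$ be the set of arrays $(Y_v)_{v\in I}$ arising from deterministic $t$-secret releases in which every member of $I$ is $\varepsilon$-isolated.

The family $\mathcal T(I)$ does not depend on the labels. The key fact is that it is too small to carry information about them.

**Theorem 4.6.** *Fix $\varepsilon>0$. In the intermediate regime, if $t/k\to\tau\in(1,\infty)$, then $\max_I|\mathcal T(I)|\le2^{o(Nn)}$.*

If the family were large, it would contain releases with many freely chosen entries. We choose those entries at random, and show that a small set of columns then nearly determines them. Two lemmas prepare this argument.

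**Lemma 4.7.** *In the intermediate regime, let $m/k\to\alpha\in(1,\infty)$ and $a=\Theta(n)$. For $v\in J\subseteq V$, fix $A_v\subseteq[n]$ of size $a$ and draw independent uniform $\xi_v\in\{\pm1\}^{A_v}$. With probability $1-o(1)$, uniformly in these choices of sets,*
$$\sum_{v\in J}\langle\xi_v,z\rangle_{A_v}^{2m}\le4n/a\qquad\text{for all }z\in\mathbb H.$$

*Proof.* Fix $z$ and put $s_v=\langle\xi_v,z\rangle_{A_v}$. Use $e^u\le1+ue^u$ and $s_v^{2m}\le s_v^2$. By (6) and (3),
$$\mathbb E\,e^{as_v^{2m}/4}\le1+\tfrac a2(3m/a)^m=1+N^{-\alpha+o(1)}.$$
The product over $v$ is at most $2$ for large $N$. So the bound fails at $z$ with probability at most $2e^{-n}$. Take a union bound over the $2^n$ points $z$. $\square$

**Lemma 4.8.** *Let $J\subseteq V$, and let $G\in\mathbb R^{J\times V}$ satisfy $G_{vv}=1$ and $\sum_{v\in J}\sum_{u\ne v}G_{vu}^2\le\omega N$. Then the vectors $w\in\{\pm1\}^V$ with $Gw=0$ have at most $\sum_{l\le\sqrt\omega N}\binom Nl$ distinct restrictions to $J$.*

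*Proof.* Let $E$ be $G$ with the entries $G_{vv}$ set to zero. Suppose these vectors shatter $K\subseteq J$. For each $\zeta\in\{\pm1\}^K$, extended by zeros to $J$, choose such a vector $w$ agreeing with $\zeta$ on $K$. From $\zeta^\top Gw=0$ we get
$$|K|=-\zeta^\top Ew\le\sqrt N\,\|E^\top\zeta\|_2.$$
The average of $\|E^\top\zeta\|_2^2$ over $\zeta$ is at most $\omega N$. Hence $|K|\le\sqrt\omega N$, and the Sauer–Shelah lemma applies. $\square$

*Proof of Theorem 4.6.* Suppose that along a subsequence $|\mathcal T(I)|\ge2^{cNn}$ for a constant $c>0$. View a release as an $N\times n$ matrix. By the Sauer–Shelah lemma, $\mathcal T(I)$ shatters a set of at least $2\kappa Nn$ entries, where $\kappa=\kappa(c)>0$.

Discard the rows containing fewer than $\kappa n$ of these entries. We are left with a shattered set $P$, with $|P|\ge\kappa Nn$, on a set of rows $J\subseteq I$. Each row of $J$ contains at least $\kappa n$ entries of $P$. For every $\xi\in\{\pm1\}^P$, fix a deterministic $t$-secret release $Y=Y(\xi)$ that extends $\xi$ and in which all members of $I$ are $\varepsilon$-isolated.

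Put
$$m=\lfloor(t+k)/2\rfloor,\qquad j=t-1-m,\qquad a=\lfloor\kappa^2n/8\rfloor.$$
Then $m/k\to(\tau+1)/2>1$ and $j\to\infty$.

Choose $\xi$ uniformly. Independently, form $B\subseteq[n]$ by including each column with probability $\kappa/4$. With probability $1-o(1)$ the following hold.

1. We have $|B|\le\kappa n/2$, and each row $v\in J$ has at least $a$ entries of $P$ in columns of $B$. Let $A_v\subseteq B$ be the first $a$ such columns.
2. For all $v\in J$ and $u\ne v$, the rows $Y_u$ and $Y_v$ differ in at least $\varepsilon\kappa n/8\ge\varepsilon|B|/4$ columns of $B$.
3. For all $z\in\mathbb H$, we have $\sum_{v\in J}\langle Y_v,z\rangle_{A_v}^{2m}\le4n/a$.

The first two statements follow from Chernoff bounds conditional on $\xi$, because $N^2e^{-\Omega(n)}=o(1)$. The third is Lemma 4.7 conditional on $B$, because $Y_v$ agrees with $\xi$ on $A_v$. Fix a $B$ for which all three hold for at least half of the $\xi$, and call those $\xi$ *good*.

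For good $\xi$ and $v\in J$, define
$$g_v(z)=\langle Y_v,z\rangle_{A_v}^{m}\left(\frac{1+\langle Y_v,z\rangle_B}{2}\right)^{j},\qquad G_{vu}=g_v(Y_u).$$
The matrix $G$ depends only on the columns of $Y$ in $B$, and $G_{vv}=1$. Apply statement 2 to the second factor, and statement 3 with $z=Y_u$ to the first. This gives
$$\sum_{u\in V}\ \sum_{v\in J\setminus\{u\}}G_{vu}^2\le N\cdot\frac{4n}a\,(1-\varepsilon/4)^{2j}=o(N).$$

For every column $i$, the function $z_ig_v(z)$ lies in $\mathcal P_t$. By (1), the sign vector $(\sigma_uY_{u,i})_{u\in V}$ lies in the kernel of $G$. So, once the columns in $B$ are known, Lemma 4.8 leaves only $2^{o(N)}$ possibilities for the restriction of each column to $J$. These restrictions determine $\xi$.

There are at most $2^{\kappa Nn/2}$ choices for the columns in $B$. The number of good $\xi$ is therefore at most $2^{\kappa Nn/2+o(Nn)}$. It is also at least $2^{\kappa Nn-1}$, a contradiction. $\square$

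*Proof of Theorem 4.1.* By monotonicity and (5), we may assume $0<\tau<\infty$. If $\tau<1$, then Lemma 4.4 and (3) give $L_t\to0$.

Let $\tau>1$ and fix $\varepsilon>0$. For a fixed $I$ and a fixed array $(Y_v)_{v\in I}$, Hoeffding's inequality shows that
$$\sum_{v\in I}d(x_v,Y_v)\ge|I|/2-\varepsilon N \tag{7}$$
fails with probability at most $e^{-2\varepsilon^2Nn}$. By Theorem 4.6, w.h.p. (7) holds simultaneously for all $2^N$ sets $I$ and all members of $\mathcal T(I)$. Assume this and (4).

Take any deterministic $t$-secret release, and let $I$ be its set of $\varepsilon$-isolated individuals. On $V\setminus I$, join $u$ and $v$ when $d(Y_u,Y_v)<\varepsilon$. This graph has no isolated vertex, so its vertices can be partitioned into stars with at least two vertices each. Distinct members $u,v$ of a star satisfy
$$d(x_u,Y_u)+d(x_v,Y_v)\ge d(x_u,x_v)-2\varepsilon\ge\tfrac{1-\gamma}2-2\varepsilon.$$
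Averaging over pairs, the mean loss within each star is at least $\frac14-\frac\gamma4-\varepsilon$. Together with (7), this gives $L_t\ge\frac14-2\varepsilon-o(1)$. Since $\varepsilon$ was arbitrary, (5) completes the proof. $\square$

## 5 GAINS OF RANDOMIZING

The counting argument uses the fact that a deterministic release has at most $N$ support points. A randomized release escapes it, and can do strictly better.

**Theorem 5.1.** *In the intermediate regime, suppose $t/k\to\tau\in[0,\infty]$. Then, in probability,*
$$\widetilde L_t\to\begin{cases}0&\tau\le1,\\[2pt] \frac12\left(1-\frac1\tau\right)&1\le\tau\le2,\\[2pt] \frac14&\tau\ge2.\end{cases}$$

The construction behind the upper bound works for arbitrary labels.

**Theorem 5.2.** *Fix $0<\rho<\theta<1$. There are numbers $\varepsilon_t\to0$, depending only on $t$, $\rho$ and $\theta$, such that every instance with two equal groups and $n\ge t$ consumers satisfies*
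$$\widetilde L_t\le\frac{1-\rho}2+\rho\,\widetilde L_{\lceil\theta t\rceil}+\varepsilon_t.$$

Thus a publisher can enlarge a large coalition bound by a factor $1/\theta$ while keeping almost a fraction $\theta$ of its advantage over random guessing. For $\theta\ge1/2$, Theorem 5.1 shows that this fraction cannot be improved.

Both directions rest on polynomials with no low-order terms. Parts (a) and (c) below are versions for $[-1,1]$ of theorems of Lorentz [11] and of Saff–Varga and von Golitschek [16, 8]. The Supplementary Material proves the form we need.

**Lemma 5.3.** *Fix $\theta\in(0,1)$, and let $m=\lceil\theta t\rceil$. Give $\mathcal Q_t=\operatorname{span}\{s^m,\dots,s^t\}$ the supremum norm on $[-1,1]$.*

*(a) For fixed $\rho\in(0,\theta)$, we have $\varepsilon_t:=\sup\{|q(\rho)|:q\in\mathcal Q_t,\ \|q\|\le1\}\to0$.*

*(b) Every $q\in\mathcal Q_t$ satisfies $|q(s)|\le3^t|s|^m\|q\|$ on $[-1,1]$.*

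*(c) If $h\in C[-1,1]$ vanishes on $[-\theta,\theta]$, then $\operatorname{dist}(h,\mathcal Q_t)\to0$.*

*Proof of Theorem 5.2.* Let $m=\lceil\theta t\rceil$. Take an optimal $m$-secret release, and let $\mu=\sum_v\sigma_v\operatorname{law}(Y_v)$. Flip every recommendation independently with probability $(1-\rho)/2$. The loss becomes $(1-\rho)/2+\rho\widetilde L_m$.

Let $T_s$ be the noise operator, defined by $T_s\chi_S=s^{|S|}\chi_S$. It contracts the supremum norm for $s\in[-1,1]$. After the flips, $\mu$ is replaced by the measure $\mu'$ with $\mu'(f)=\mu(T_\rho f)$.

By Lemma 5.3(a) and Hahn–Banach, there is a signed measure $\lambda$ on $[-1,1]$ of total variation at most $\varepsilon_t$ with $\int s^j\,d\lambda=\rho^j$ for $m\le j\le t$. For $f\in\mathcal P_t$, the function $T_\rho f-\int T_sf\,d\lambda(s)$ therefore has degree below $m$, and $\mu$ annihilates it. Hence $\|\mu'\|_{(t)}\le\varepsilon_tN$.

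If $\|\mu'\|_{(t)}=0$ we are done. Otherwise, (2) gives $\nu\equiv_t\mu'$ whose positive and negative parts both have mass $b$, with $0<b\le\varepsilon_tN/2$. Define $w$ by $w/(1-w)=2b/N$. With probability $w$, replace an individual's recommendations by a draw from $\nu_-/b$ in $V_0$, or from $\nu_+/b$ in $V_1$. The signed measure becomes $(1-w)(\mu'-\nu)$, so (1) holds. The extra loss is at most $w\le\varepsilon_t$. $\square$

For the lower bound we build one polynomial with a peak or a trough at each individual. The next lemma controls the interference from distant individuals.

**Lemma 5.4.** *In the intermediate regime, let $m/k\to\alpha\in(1,\infty)$. Let $\psi=\psi_N$ be a nonrandom function that vanishes for $|s|>1/18$ and satisfies $|\psi(s)|\le(9|s|)^m$. Then w.h.p.*
$$\max_{y\in\mathbb H}\Big|\sum_v\sigma_v\psi(\langle x_v,y\rangle)\Big|\le2^{-m/2}.$$

*Proof.* Put $\lambda=2^{m/2}n$. We have $|\psi(s)|\le324\cdot2^{-m}s^2$, so $\lambda|\psi(s)|\le ns^2/4$ for large $m$.

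Fix $y$, and let $s=\langle x_v,y\rangle$. Using $e^u\le1+u+\frac12u^2e^{|u|}$ and (6),
$$\log\mathbb E\,e^{\pm\lambda\psi(s)}\le\pm\lambda\,\mathbb E\psi(s)+\lambda^2\,81^m(3m/n)^m.$$
By (3), the last term is $N^{-\alpha+o(1)}$. On summing over $v$ with signs $\sigma_v$, the linear terms cancel because the groups have equal size. The remaining terms total $o(1)$.

So the sum in the statement exceeds $n/\lambda$ in absolute value with probability $O(e^{-n})$. A union bound over $y$ finishes the proof. $\square$

*Proof of Theorem 5.1.* By monotonicity and (5), it suffices to treat $1<\tau<\infty$.

*Upper bound.* For $\rho<\theta<1/\tau$, Theorem 4.1 gives $\widetilde L_{\lceil\theta t\rceil}\to0$. Apply Theorem 5.2, let $\rho\uparrow1/\tau$, and combine the result with (5).

*Lower bound.* Fix $\theta$ with $\max\{1/\tau,1/2\}<\theta<1$. Put
$$m=\lceil\theta t\rceil,\qquad \eta=\frac{1-\theta}2<\frac14,\qquad h(s)=\frac{(s-\theta)_+}2.$$
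By Lemma 5.3(c), choose $q\in\mathcal Q_t$ with $\|q-h\|=o(1)$. For large $t$ we have $\|q\|\le1$. Since $t\le2m$, part (b) gives $|q(s)|\le(9|s|)^m$. Define
$$f(y)=\sum_u\sigma_u\,q(\langle x_u,y\rangle)\in\mathcal P_t,\qquad F(y)=\sum_u\sigma_u\,h(\langle x_u,y\rangle)=\sum_u\sigma_u\big(\eta-d(x_u,y)\big)_+ .$$

We first show that $\|f-F\|_\infty=o(1)$ w.h.p. Assume (4). Suppose $r\ge1$ individuals satisfy $|\langle x_u,y\rangle|>1/18$. Sum their vectors with signs chosen to align with $y$. Cauchy–Schwarz gives $(r/18)^2\le r+r^2\gamma$, so $r=O(1)$, uniformly in $y$. These individuals contribute $O(\|q-h\|)=o(1)$ to $f(y)-F(y)$.

For all other individuals $h$ vanishes. Their total contribution is $o(1)$ by Lemma 5.4, applied to $\psi(s)=q(s)\mathbf 1[|s|\le1/18]$ with $\alpha=\theta\tau>1$.

Next we claim that, for large $N$,
$$d(x_v,y)+\sigma_vF(y)\ge\eta\qquad\text{for all }v\in V,\ y\in\mathbb H. \tag{8}$$
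By (4), distinct label vectors are more than $2\eta$ apart. So at most one $u$ has $d(x_u,y)<\eta$. If there is none, then $F(y)=0$ and (8) holds. If $u=v$, then (8) is an equality. If $u\ne v$, the left side is at least
$$d(x_v,y)+d(x_u,y)-\eta\ge d(x_u,x_v)-\eta\ge\eta.$$

Now let $Y$ be any $t$-secret release. By (1) and (8), its loss is
$$\frac1N\sum_v\mathbb E\big[d(x_v,Y_v)+\sigma_vf(Y_v)\big]\ge\eta-o(1).$$
Letting $\theta\downarrow\max\{1/\tau,1/2\}$ proves the theorem. $\square$

## 6 DISCUSSION

### 6.1 Which numbers of consumers are covered?

A subsequence argument makes Theorems 4.1 and 5.1 uniform. For every $\varepsilon>0$ there is a $K$ such that both conclusions hold within $\varepsilon$, with probability at least $1-\varepsilon$, whenever $K\log N\le n\le N^{1/K}$. For Theorem 4.1 this also requires $|t/k-1|\ge\varepsilon$.

We do not determine the exact limits when $n/\log N$ or $\log n/\log N$ tends to a positive constant, outside the range of Theorem 4.2. The deterministic window $t\sim k$ also remains open.

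### 6.2 What are the limitations?

As in [13], secrecy is exact, and the lower bounds depend on this. The raw labels seen by a fixed coalition of size $t$ already have group distributions within expected total variation distance $\sqrt{2^t/N}$. Our results price the removal of that residual leakage.

The lower bounds allow arbitrary alphabets and, in the randomized case, arbitrary correlation between the consumers' representations. They count only the accuracy that each consumer obtains from its own representation. The constructions use linear programs over $\mathbb H$, and we do not claim that they are efficient.

## 7 CONCLUSION

Separate representations avoid the cost of demographic secrecy only while coalitions are small. For unbiased random tasks in the intermediate regime, exact secrecy is asymptotically free below $k=\log N/\log(n/\log N)$ colluding consumers. Just above that size, partitions pay the full cost. Randomized representations pay it from $2k$ on.

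## REFERENCES

[1] E. Abbe, A. Shpilka, and A. Wigderson. 2015. Reed–Muller codes for random erasures and errors. *IEEE Trans. Inf. Theory* 61.

[2] S. Agarwal and A. Deshpande. 2022. On the power of randomization in fair classification and representation. *FAccT*. arXiv:2406.03142.

[3] N. Alon, O. Goldreich, and Y. Mansour. 2003. Almost k-wise independence versus k-wise independence. *Inf. Process. Lett.* 88.

[4] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. 2016. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.

[5] H. Derksen, P. Ivanov, C. H. Lee, and E. Viola. 2024. Pseudorandomness, symmetry, smoothing: I. arXiv:2405.13143.

[6] A. Eskenazis and P. Ivanisvili. 2020. Polynomial inequalities on the Hamming cube. *Probab. Theory Relat. Fields* 178.

[7] E. Ghorbani, S. Kamali, G. B. Khosrovshahi, and D. S. Krotov. 2020. On the volumes and affine types of trades. *Electron. J. Combin.* 27(1).

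[8] M. von Golitschek. 1980. Approximation by incomplete polynomials. *J. Approx. Theory* 28.

[9] J. E. Graver and W. B. Jurkat. 1973. The module structure of integral designs. *J. Combin. Theory A* 15.

[10] G. Kuperberg, S. Lovett, and R. Peled. Probabilistic existence of regular combinatorial structures. arXiv:1302.4295.

[11] G. G. Lorentz. 1977. Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*. Academic Press.

[12] D. Madras, E. Creager, T. Pitassi, and R. Zemel. 2018. Learning adversarially fair and transferable representations. *ICML*.

[13] R. Maio and A. Chaintreau. 2020. Incentives needed for low-cost fair lateral data reuse. *FODS*.

[14] C. M. Newman. 1988. Memory capacity in neural network models: rigorous lower bounds. *Neural Networks* 1.

[15] R. O'Donnell and Y. Zhao. 2018. On closeness to k-wise uniformity. arXiv:1806.03569.

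[16] E. B. Saff and R. S. Varga. 1978. Uniform approximation by incomplete polynomials. *Int. J. Math. Math. Sci.* 1.

[17] N. Sauer. 1972. On the density of families of sets. *J. Combin. Theory A* 13.

[18] S. Taylor, P. K. Vippathalla, and J. Coon. 2026. Adaptive privacy of sequential data releases under collusion. arXiv:2601.21859.

[19] C. Williamson. 2026. Symmetric bounded indistinguishability: hypergeometric smoothing and Hahn polynomials. arXiv:2605.13771.

[20] R. Zemel, Y. Wu, K. Swersky, T. Pitassi, and C. Dwork. 2013. Learning fair representations. *ICML*.

## SUPPLEMENTARY MATERIAL

### Proof of Theorem 4.2

Since $2^t\sqrt{M_t}\le2^{3n/2}\le\sqrt N$, Lemma 4.4 gives the upper bound.

For the lower bound, put
$$c_S=\sum_v\sigma_v\chi_S(x_v),\qquad f=\sum_{1\le|S|\le t}c_S\chi_S,\qquad W=\sum_{1\le|S|\le t}c_S^2.$$
By (1), a $t$-secret release of loss $L$ satisfies
$$W=\sum_v\sigma_v\,\mathbb E[f(x_v)-f(Y_v)]\le2\|f\|_\infty\sum_v\Pr[Y_v\ne x_v]\le2\|f\|_\infty NnL.$$

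The variables $c_S^2$ are pairwise independent, with mean $N$ and variance at most $2N^2$. By Chebyshev's inequality, $W\ge N(M_t-1)/2\ge NM_t/4$ with probability at least $1-8/n$.

For fixed $y$, the value $f(y)$ is a sum of $N$ independent centered variables. Each has variance at most $M_t$ and absolute value at most $M_t$. Since $nM_t\le N$, Bernstein's inequality gives
$$\Pr\big[|f(y)|>2\sqrt{nNM_t}\big]\le2e^{-n}.$$
Thus w.h.p. $\|f\|_\infty\le2\sqrt{nNM_t}$, and $NnL\ge\sqrt{NM_t}/(16\sqrt n)$. $\square$

### Proof of Lemma 5.3

**(a)** Let $\|q\|\le1$. Consider the even part of $q$, and $s$ times its odd part. Each has the form $Q(s^2)$, where $|Q|\le1$ on $[0,1]$, $\deg Q\le T=\lceil t/2\rceil$, and $Q$ vanishes at $0$ to order at least $r=\lfloor m/2\rfloor$. It suffices to show that $Q(\rho^2)\to0$ uniformly over such $Q$.

Fix $a\in(\rho,\theta)$, and set
$$w(u)=\frac{1+a^2}2-\frac{1-a^2}4\Big(u+\frac1u\Big),\qquad u_0=\frac{1-a}{1+a}.$$
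The map $w$ sends the unit circle onto $[a^2,1]$, and $w(u_0)=0$. So $u^TQ(w(u))$ is a polynomial, bounded by $1$ on the unit disc, with a zero of order at least $r$ at $u_0$.

Let $\phi(u)=(u-u_0)/(1-u_0u)$. The maximum principle gives $|Q(w(u))|\le u^{-T}\phi(u)^r$ for $u_0<u<1$. On this interval,
$$\frac{u\phi'(u)}{\phi(u)}=\frac{1-u_0^2}{1+u_0^2-u_0(u+1/u)}\ge\frac1a.$$
Since $\phi(1)=1$, it follows that $\phi(u)\le u^{1/a}$. Take the fixed $u\in(u_0,1)$ with $w(u)=\rho^2$. Then $|Q(\rho^2)|\le u^{r/a-T}\to0$, because $\theta>a$.

**(b)** Bernstein's growth inequality for polynomials gives $|q(z)|\le|z+\sqrt{z^2-1}|^t\|q\|$, taking the branch of larger modulus. On $|z|=1$ this is at most $3^t\|q\|$. Apply the maximum principle to $q(z)/z^m$.

**(c)** Suppose the claim fails. By Hahn–Banach, along a subsequence there are signed measures $\lambda_t$ of total variation $1$ that annihilate $\mathcal Q_t$ and satisfy $\int h\,d\lambda_t\ge c>0$. Pass to a weak-$*$ limit $\lambda$.

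Fix $j\ge1$. The function $z\mapsto\int\operatorname{sgn}(s)^j|s|^z\,d\lambda_t(s)$ is analytic and bounded by $1$ on $\operatorname{Re}z>0$. It vanishes at every integer $l\in[m,t]$ of the same parity as $j$. Dividing by the Blaschke factors $(l-z)/(l+z)$ gives, once $m>j$,
$$\Big|\int s^j\,d\lambda_t\Big|\le\prod_l\frac{l-j}{l+j}\le\exp\Big(-2j\sum_l\frac1l\Big)\longrightarrow\theta^j.$$
Hence $|\int s^j\,d\lambda|\le\theta^j$ for all $j\ge1$. The Cauchy transform of $\lambda$ therefore extends analytically to $|z|>\theta$. By Stieltjes inversion, $\lambda$ is supported on $[-\theta,\theta]$. Then $\int h\,d\lambda=0$, a contradiction. $\square$

### Standard Inequalities

**Sauer–Shelah lemma** [17]. A family $\mathcal F\subseteq\{\pm1\}^r$ *shatters* a set of coordinates if every sign pattern occurs on that set. If $\mathcal F$ shatters no set of size greater than $l$, then $|\mathcal F|\le\sum_{j\le l}\binom rj$. For $l\le r/2$, this is at most $2^{rH_2(l/r)}$, where $H_2$ is the binary entropy function.

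**Proof of (6).** Let $g$ be a standard Gaussian independent of $s$. Since $\mathbb Ee^{us}\le e^{u^2/(2a)}$,
$$\mathbb E\,e^{3as^2/8}=\mathbb E\,e^{\sqrt{3a/4}\,gs}\le\mathbb E\,e^{3g^2/8}=2.$$
Also $s^{2m}e^{-as^2/8}\le(8m/(ea))^m\le(3m/a)^m$ for all real $s$. Combining the two bounds gives (6). $\square$
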